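\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}

\title{Group-Quadratic Regularized Optimal Transport with Separated Classes:
Boundedly Many Split Targets and Dimension-Free Rates}
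\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-lasso penalty is added to optimal transport so that each target point
receives its mass from a single source class. We determine how well it does this.
We consider bounded data, the squared Euclidean cost, uniform marginals and the
standard group weights. The classes of the $m$ sources are pairwise linearly
separated, and the $n$ targets are independent, with bounded conditional densities
along the separating directions. Let $\lambda_1>0$ and $\lambda_2\geq0$ be the
weights of the group and quadratic penalties. We prove that the number of targets
served by more than one class has Poisson-type tails and mean
$O\big((1+\lambda_1^{-2})(1+\lambda_2/m)\big)$. The constant depends only on the
class proportions, the separation and the density bound. Hence, for fixed
$\lambda_1$ and $\lambda_2=O(m)$, this number stays bounded in mean as the sample
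sizes and the dimension grow. Each of the two factors is necessary. For i.i.d.\
samples, fixed $\lambda_1$ and $\lambda_2\leq m$, we further prove that the optimal
plan is within expected $\ell_1$ distance $O(N^{-1/4})$ of the regularized
population plan evaluated on the sample, where $N=\min\{m,n\}$. The rate improves to
the sharp order $N^{-1/2}$ if each source class satisfies a Poincar\'e inequality.
The constants are polynomial in the parameters and do not involve the dimension.
Without regularization, under the same separation and density assumptions, learning
the transported labels can require a sample that is exponential in the dimension.
\end{abstract}

\section{Introduction}

Optimal transport (OT) is a standard way to carry labels from one data set to
another. In domain adaptation, one has source points $p_1,\dots,p_m\in\R^d$, divided
into $K\geq2$ classes with index sets $I_1,\dots,I_K$, and unlabeled target points
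$q_1,\dots,q_n\in\R^d$. A transport plan $X\in\R^{m\times n}$ labels the target
$q_j$ unambiguously if exactly one of the vectors $\bm{x}_{aj}:=(X_{ij})_{i\in I_a}$,
$a=1,\dots,K$, is nonzero. Otherwise we call the target \textit{split}. To
discourage splitting, one solves the group-quadratic regularized OT problem
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{X\in\R^{m\times n}}\quad&\sum_{i,j}\|p_i-q_j\|^2X_{ij}
+\lambda_1\sum_{j=1}^n\sum_{a=1}^K\sqrt{m_a}\,\|\bm{x}_{aj}\|
+\frac{\lambda_2}{2}\|X\|_F^2\\
\mathrm{s.t.}\quad&X\bm{1}_n=\tfrac1m\bm{1}_m,\quad
X^\top\bm{1}_m=\tfrac1n\bm{1}_n,\quad X\geq0.
\end{aligned}
\end{equation}
Here $\lambda_1>0$, $\lambda_2\geq0$, $m_a:=|I_a|$, and $\sqrt{m_a}$ is the usual
group-lasso weight \cite{yl}. Throughout, all points lie in
$\Ball:=\{x\in\R^d:\|x\|\leq1/2\}$. For bounded data this is a choice of units.

Class-based penalties for OT were introduced by Courty et al.\ \cite{cft,cftr}, in
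combination with entropy. Blondel, Seguy and Rolet \cite{bsr} combined the group
lasso with a quadratic term, and faster solvers followed \cite{ida,lwj}. Yang, Liang,
Chu and Toh \cite{ylct} developed a semismooth Newton proximal augmented Lagrangian
method for a family of problems that contains \eqref{eq:P}. Their method also works
when $\lambda_2=0$. They observed group sparsity numerically, and they pointed to its
dependence on $\lambda_1$ and $\lambda_2$ as something that future algorithms could
exploit. This leads to two questions. How many targets does \eqref{eq:P} split? And
how many samples are needed before the resulting labels are stable?

To our knowledge, neither question has been answered. Generalization bounds for
OT-based adaptation \cite{rhs} do not describe the plan. The recovery results in
\cite{rpcdk} concern a different penalty and clustered data. For the quadratic
penalty alone, the support of the plan is now understood precisely under regularity
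assumptions \cite{gn}. Parametric statistical rates are known for the entropic
penalty \cite{rs} and for several sparse penalties, including the quadratic one
\cite{gen,gdn}. These penalties are strictly convex and act entrywise, whereas the
group norm has neither property. Indeed, if $\lambda_2=0$ and the direction of each
$\bm{x}_{aj}$ is fixed, then \eqref{eq:P} is a linear program in the group masses.
Counting basic variables shows that some optimal plan splits at most $m-1$ targets,
which says almost nothing when $m=n$.

In this paper, we replace this bound by a constant. Suppose that the source classes
are pairwise linearly separated, and that the targets are independent with bounded
conditional densities along the separating directions. The targets need not form
clusters. We show in Corollary \ref{cor:split} that
\[
\E\,\#\{\text{split targets}\}
=O\Big(\big(1+\lambda_1^{-2}\big)\big(1+\lambda_2/m\big)\Big),
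\]
where the constant depends only on the class proportions, the separation and the
density bound. At the same time, every nonzero group $\bm{x}_{aj}$ has at least
$m_a(1+2/\lambda_1)^{-2}$ nonzero entries. Thus the penalty spreads mass within
classes while, for $\lambda_2=O(m)$, keeping the classes apart at all but boundedly
many targets. The spreading has a statistical benefit. For i.i.d.\ samples, fixed
$\lambda_1$ and $\lambda_2\leq m$, Theorem \ref{thm:rate} gives convergence to the
regularized population plan at the dimension-free rate $\min\{m,n\}^{-1/4}$, and at
the rate $\min\{m,n\}^{-1/2}$ under a Poincar\'e inequality for the source classes.
Our examples show that a larger quadratic term can destroy the first property, and
that unregularized OT lacks the second. This gives a mathematical reason to solve
\eqref{eq:P} with a small or vanishing quadratic term, as \cite{ylct} makes possible.

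The main argument is as follows. At a split target, mass can be exchanged between two
classes along a direction in which the group norms are linear. The resulting error in
the source marginal can be repaired cheaply by all the other targets together, except
in boundedly many directions. Many split targets therefore force many large
eigenvalues in the Hessian of the optimal value as a function of the target
positions. A volume bound for the gradient of a convex function shows that this is
unlikely. The last step combines Alexandrov's classical estimate with the principle
behind isolation lemmas for random objectives \cite{bv}. The statistical argument
uses a margin condition in the sense of \cite{mt} and the comparison of covariance
operators from \cite{rbd}.

Section \ref{sec:opt} derives the optimality conditions. Section \ref{sec:split}
bounds the number of split targets, and Section \ref{sec:rate} gives the convergence
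rates. Section \ref{sec:ex} contains the lower-bound examples, and Section
\ref{sec:conc} discusses what remains open.

\paragraph{Notation and preliminaries.}
We set
\[
B:=(1+2/\lambda_1)^2,\qquad \hat\pi_a:=m_a/m,\qquad
\varepsilon_a:=\lambda_2/(nm_a).
\]
The uniform probability measure on $I_a$ is denoted by $\hat\mu_a$ and is identified
with the empirical measure of class $a$. For vectors, $\|\cdot\|$ is the Euclidean
norm. For functions, $\ip{\cdot,\cdot}$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $L^2$
and $L^1$ of the underlying probability measure, and $\osc w:=\sup w-\inf w$. A
\textit{density} is a function $f\geq0$ in $L^2$ with $\ip{f,1}=1$. It satisfies
$1\leq\|f\|^2\leq\sup f$. We write $\Var_f(\psi):=\ip{f,(\psi-\ip{f,\psi})^2}$,
$x_+:=\max\{x,0\}$, and $W_1$ for the $1$-Wasserstein distance.

\section{Optimality conditions}\label{sec:opt}

We first study a single group. Given a probability measure $\mu$ and a bounded
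measurable function $w$, let the \textit{score} $s_\mu(w)$ be the unique number $s$
with $\|(w-s)_+\|=\lambda_1$. Let the \textit{profile} $f_\mu(w)$ be the density
proportional to $(w-s)_+$. The score is monotone in $w$ and commutes with the
addition of constants. In particular, it is $1$-Lipschitz for the supremum norm.

\begin{lemma}\label{lem:one}
Let $\osc w\leq2$, $s:=s_\mu(w)$, $f:=f_\mu(w)$ and $Z:=\ip{(w-s)_+,1}$.
\begin{itemize}
\item[\rm(i)] We have $\inf w\leq s+\lambda_1\leq\sup w$, $\;w-s\leq\lambda_1+2$,
$\;Z\geq(\lambda_1+2)/B$, and $f\leq B$.
\item[\rm(ii)] We have $\ip{f,w}-\lambda_1\|f\|=s$, and every density $g$ satisfies
\[
\ip{g,w}-\lambda_1\|g\|\leq s-\frac{\lambda_1}{8\|g\|}\|g-f\|_1^2 .
\]
\item[\rm(iii)] If $\osc\psi\leq2$ and $\osc(w+\psi)\leq2$, then
$s_\mu(w+\psi)\geq s+\ip{f,\psi}+\dfrac{\Var_f(\psi)}{2(\lambda_1+2)}$.
\item[\rm(iv)] Let $\mu'$ be another probability measure, and let $\kappa$ be the
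$W_1$ distance between the laws of $w$ under $\mu$ and $\mu'$. Then
$|s_{\mu'}(w)-s|\leq B\kappa$ and $\sup|f_{\mu'}(w)-f|\leq2B^3\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Statement (i).} The first two claims follow from $\|(w-s)_+\|=\lambda_1$.
They give $\lambda_1^2\leq(\lambda_1+2)Z$, which implies the other two.

\textbf{Statement (ii).} We have $(w-s)_+=\lambda_1f/\|f\|$, which gives the
identity. With $\beta:=\|g\|/\|f\|$,
\[
\ip{g,w}-s-\lambda_1\|g\|\leq\lambda_1\Big(\frac{\ip{g,f}}{\|f\|}-\|g\|\Big)
=-\frac{\lambda_1}{2\|g\|}\|g-\beta f\|^2 .
\]
Since $|1-\beta|\leq\|g-\beta f\|_1$, we also have $\|g-f\|_1\leq2\|g-\beta f\|$.

\textbf{Statement (iii).} Let $t:=1/(\lambda_1+2)$ and
$g:=f\,(1+t(\psi-\ip{f,\psi}))$. This is a density that vanishes where $f$ does.
Using $2\|f\|\|g\|\leq\|f\|^2+\|g\|^2$ and $\lambda_1f/\|f\|\leq1/t$, we obtain
\[
\ip{g,w}-\lambda_1\|g\|\geq s-\frac{\lambda_1}{2\|f\|}\|g-f\|^2
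\geq s-\frac t2\Var_f(\psi).
\]
Add $\ip{g,\psi}=\ip{f,\psi}+t\Var_f(\psi)$ and apply (ii) to $w+\psi$.

\textbf{Statement (iv).} Let $s',f',Z'$ correspond to $\mu'$, and assume by symmetry
that $s\leq s'$. By the convexity of $x\mapsto x_+^2$,
\[
2(s'-s)Z'\leq\int(w-s)_+^2\,d\mu'-\lambda_1^2
=\int(w-s)_+^2\,d(\mu'-\mu)\leq2(\lambda_1+2)\kappa .
\]
Hence $s'-s\leq B\kappa$ and $|Z-Z'|\leq(B+1)\kappa$. Finally,
$|f-f'|\leq(|s-s'|+B|Z-Z'|)/Z$ and $Z\geq2/B$.
\end{proof}

We now rewrite \eqref{eq:P} in the variables $\rho_{aj}(i):=nm_aX_{ij}$, $i\in I_a$,
regarded as elements of $L^2(\hat\mu_a)$. Up to a constant, the problem is to
minimize
\begin{equation}\label{eq:obj}
P(\rho):=\frac1n\sum_{j,a}\Big(-\ip{2p^\top q_j,\rho_{aj}}
+\lambda_1\|\rho_{aj}\|+\frac{\varepsilon_a}{2}\|\rho_{aj}\|^2\Big)
\end{equation}
over $\rho\geq0$, where $p$ denotes the function $i\mapsto p_i$, subject to
\begin{equation}\label{eq:con}
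\frac1n\sum_j\rho_{aj}\equiv\hat\pi_a\quad\text{for all }a,\qquad
\sum_a\ip{\rho_{aj},1}=1\quad\text{for all }j.
\end{equation}
We write $\rho_{aj}=\theta_{aj}\hat f_{aj}$, where $\theta_{aj}:=\ip{\rho_{aj},1}$ is
the share of class $a$ at target $j$ and $\hat f_{aj}$ is a density. If
$\theta_{aj}=0$, we take $\hat f_{aj}:=1$.

Let $\rho$ be optimal. The objective is finite and convex, and the constraints are
polyhedral. Hence there are multipliers $\hat u_a\in L^2(\hat\mu_a)$ and $v_j\in\R$
such that $\hat w_{aj}:=\hat u_a+2p^\top q_j$ and $z_{aj}:=\hat w_{aj}+v_j$ satisfy
\begin{equation}\label{eq:kkt}
(z_{aj})_+=\Big(\frac{\lambda_1}{\|\rho_{aj}\|}+\varepsilon_a\Big)\rho_{aj}
\quad\text{if }\theta_{aj}>0,\qquad
\|(z_{aj})_+\|\leq\lambda_1\quad\text{if }\theta_{aj}=0.
\end{equation}

\begin{lemma}\label{lem:kkt}
Let $R:=\lambda_1+2+\lambda_2/m$. The following statements hold.
\begin{itemize}
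\item[\rm(i)] $|\hat u_a(i)-\hat u_a(i')|\leq\|p_i-p_{i'}\|$ for $i,i'\in I_a$. In
particular, $\osc\hat w_{aj}\leq2$.
\item[\rm(ii)] If $\theta_{aj}>0$, then $\hat f_{aj}\leq B$ and $z_{aj}\leq R$. In
particular, $\bm{x}_{aj}$ has at least $m_a/B$ nonzero entries.
\item[\rm(iii)] If $\theta_{bj}>0$, then
$\ip{\hat f_{bj},\hat w_{bj}}-\lambda_1\|\hat f_{bj}\|
\geq s_{\hat\mu_a}(\hat w_{aj})-\varepsilon_aB$ for every class $a$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Statement (i).} Each $\rho_{aj}$ is a nonnegative multiple of $(z_{aj})_+$,
and rows $i$ and $i'$ have the same positive sum. So $z_{aj}(i)\leq z_{aj}(i')$ for
some $j$, which gives
$\hat u_a(i)-\hat u_a(i')\leq2(p_{i'}-p_i)^\top q_j\leq\|p_i-p_{i'}\|$.

\textbf{Statement (ii).} Lemma \ref{lem:one}(i), with $\|(z_{aj})_+\|\geq\lambda_1$
in place of $\lambda_1$, gives $\hat f_{aj}\leq B$. Since
$\theta_{aj}\leq n\hat\pi_a$, we also have
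$\min z_{aj}\leq\ip{(z_{aj})_+,1}
=\lambda_1/\|\hat f_{aj}\|+\varepsilon_a\theta_{aj}\leq\lambda_1+\lambda_2/m$.
Now use $\osc z_{aj}\leq2$.

\textbf{Statement (iii).} We have
$\ip{\hat f_{bj},z_{bj}}=\|\hat f_{bj}\|\|(z_{bj})_+\|\geq\lambda_1\|\hat f_{bj}\|$,
so the left-hand side is at least $-v_j$. For $g:=f_{\hat\mu_a}(\hat w_{aj})$,
\[
s_{\hat\mu_a}(\hat w_{aj})+v_j=\ip{g,z_{aj}}-\lambda_1\|g\|
\leq\big(\|(z_{aj})_+\|-\lambda_1\big)\|g\|
\leq\varepsilon_a\|\rho_{aj}\|\|g\|\leq\varepsilon_aB.\qedhere
\]
\end{proof}

\section{A Poisson-type bound for the number of split targets}\label{sec:split}

In this section, the labeled sources are arbitrary and fixed, with no empty class.
The targets are independent, but they need not be identically distributed.

\begin{definition}
Let $e$ be a unit vector, and write a random point of $\Ball$ as $q=q^\perp+\xi e$
with $e^\top q^\perp=0$. We call $q$ \emph{$\phi$-spread along $e$} if, given
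$q^\perp$, the variable $\xi$ has a Lebesgue density bounded by some
$\Phi(q^\perp)$ with $\E\,\Phi(q^\perp)\leq\phi$.
\end{definition}

Necessarily $\phi\geq1$. The condition holds, for example, if $q$ is the sum of an
arbitrary random vector and an independent uniform displacement along a segment of
length $1/\phi$ parallel to $e$. No regularity is required in the other directions.
For particular laws $\phi$ may depend on $d$; it is of order $\sqrt d$ for the
uniform law on $\Ball$.

Our main estimate needs no separation of the classes. Fix classes $a\neq b$, a unit
vector $e$ and $\Delta\in(0,1]$. We say that a plan \textit{$(e,\Delta)$-splits}
target $j$ if both classes serve it and the barycenters of their contributions differ
by at least $\Delta$ along $e$:
\begin{equation}\label{eq:split}
\theta_{aj}>0,\qquad\theta_{bj}>0,\qquad
\big|\ip{\hat f_{aj},e^\top p}-\ip{\hat f_{bj},e^\top p}\big|\geq\Delta .
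\end{equation}
Let $S_{ab}$ be the largest number of such targets in an optimal plan. It is a
semialgebraic, hence measurable, function of the targets. Define
\[
\Gamma:=16B\Big(1+\frac{\lambda_2}{m}\Big)
\Big(\frac1{\hat\pi_a}+\frac1{\hat\pi_b}\Big)\geq64B .
\]

Write $q_j=q_j^\perp+\xi_je$ and fix the vectors $q_j^\perp$. For $\xi\in\R^n$, let
$U(\xi)$ be the negative of the minimum of \eqref{eq:obj} subject to \eqref{eq:con}.
Since $|2e^\top p|\leq1$, the function $U$ is a maximum of affine functions with
gradients in $[-1/n,1/n]^n$. By Alexandrov's theorem \cite[Section 6.4]{eg}, a finite
convex function has a second-order Taylor expansion almost everywhere, and its
Hessian in this sense is the density of the absolutely continuous part of its
distributional Hessian. The next proposition turns split targets into curvature of
$U$.

\begin{proposition}\label{prop:curv}
Suppose that all targets lie in $\Ball$ and that $U$ has a second-order expansion at
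$\xi$ with Hessian $H$. If $k$ is an integer with
$S_{ab}\geq2k\geq\Gamma/\Delta^2$, then $H$ has at least $k$ eigenvalues that are not
smaller than $\Delta^2/(4\Gamma)$.
\end{proposition}

\begin{proof}
Take an optimal $\rho$ and a set $J$ of $2k$ targets satisfying \eqref{eq:split}. We
extend vectors $t\in\R^J$ by zero to $\R^n$. The index $c$ ranges over $\{a,b\}$.

\textbf{Step 1. A Markov operator of bounded trace.} On $L^2(\hat\mu_c)$ define
\[
\mathcal{T}_c\psi:=\frac{1}{n\hat\pi_c}\sum_{j=1}^n
\theta_{cj}\hat f_{cj}\ip{\hat f_{cj},\psi}.
\]
This operator is self-adjoint and positive semidefinite. By \eqref{eq:con}, we have
$\mathcal{T}_c1=1$ and
\begin{equation}\label{eq:dir}
n\hat\pi_c\ip{\psi,(I-\mathcal{T}_c)\psi}
=\sum_j\theta_{cj}\Var_{\hat f_{cj}}(\psi).
\end{equation}
Its trace is an average of the numbers $\|\hat f_{cj}\|^2\leq B$. Hence the span
$\mathcal{N}_c$ of the eigenvectors with eigenvalue above $1/2$ has dimension at most
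$2B$. It contains the constants.

\textbf{Step 2. Feasible directions.} Put $t_{aj}:=t_j$, $t_{bj}:=-t_j$ and
$h_c:=\sum_jt_{cj}\hat f_{cj}$. The subspace
\[
\mathcal{V}:=\{t\in\R^J: h_a\perp\mathcal{N}_a,\ h_b\perp\mathcal{N}_b\}
\]
has dimension at least $2k-4B$, and $\sum_jt_j=0$ on it. For $t\in\mathcal{V}$, let
$\psi_c\perp\mathcal{N}_c$ solve $n\hat\pi_c(I-\mathcal{T}_c)\psi_c=h_c$. Since
$I-\mathcal{T}_c\succeq\frac12I$ on $\mathcal{N}_c^\perp$, \eqref{eq:dir} gives
\begin{equation}\label{eq:energy}
\sum_j\theta_{cj}\Var_{\hat f_{cj}}(\psi_c)\leq\frac{2\|h_c\|^2}{n\hat\pi_c}.
\end{equation}
Define
\[
E_{cj}:=\rho_{cj}\big(\psi_c-\ip{\hat f_{cj},\psi_c}\big),\qquad
D_{cj}:=t_{cj}\hat f_{cj}-E_{cj},
\]
and let $D$ vanish on the other classes. Then
$\sum_jD_{cj}=h_c-n\hat\pi_c(I-\mathcal{T}_c)\psi_c=0$ and
$\sum_c\ip{D_{cj},1}=0$. Moreover, $D$ vanishes wherever $\rho$ does. Therefore
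$\rho+rD$ is feasible, and $P(\rho+rD)$ is smooth in $r$, for all small $|r|$.

\textbf{Step 3. Curvature of the objective.} Let $Q$ be the second derivative of
$P(\rho+rD)$ at $r=0$. Only nonzero groups contribute to it. The second derivative of
$\|\rho_{cj}+rD_{cj}\|$ equals $\|D_{cj}^\perp\|^2/\|\rho_{cj}\|$, where
$D_{cj}^\perp$ is the component orthogonal to $\rho_{cj}$. We have
$\|D_{cj}^\perp\|\leq\|E_{cj}\|$ and $\|D_{cj}\|^2\leq2\|E_{cj}\|^2+2Bt_j^2$. By
\eqref{eq:kkt} and Lemma \ref{lem:kkt}(ii),
\[
\Big(\frac{\lambda_1}{\|\rho_{cj}\|}+\varepsilon_c\Big)\|E_{cj}\|^2
=\big\langle (z_{cj})_+\,\rho_{cj},(\psi_c-\ip{\hat f_{cj},\psi_c})^2\big\rangle
\leq R\,\theta_{cj}\Var_{\hat f_{cj}}(\psi_c).
\]
Summing, and using \eqref{eq:energy} and $\sum_jt_j=0$, we get
\begin{equation}\label{eq:Q}
n^2Q\leq\widetilde Q(t):=\sum_c\frac1{\hat\pi_c}
\Big(4R\Big\|\sum_{j\in J}t_j(\hat f_{cj}-1)\Big\|^2
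+\frac{2B\lambda_2}{m}\|t\|^2\Big).
\end{equation}
Regard $\widetilde Q$ as a positive semidefinite form on all of $\R^J$. Its diagonal
entries are at most $\Gamma$, because $\|\hat f_{cj}-1\|^2\leq B-1$ and
$(\lambda_1+2)(B-1)\leq4B$. So at most $k/2$ of its eigenvalues exceed $4\Gamma$.
Also $4B\leq k/2$, because $2k\geq\Gamma\geq64B$. Hence there is a subspace
$\mathcal{V}'\subseteq\mathcal{V}$ of dimension at least $k$ on which
$\widetilde Q(t)\leq4\Gamma\|t\|^2$.

\textbf{Step 4. Curvature of the value.} Let $g:=2e^\top p$. For $y\in\R^n$ and small
$|r|$, the feasibility of $\rho+rD$ gives
\[
U(\xi+ry)\geq-P(\rho+rD)
+\frac rn\sum_{j=1}^n y_j\sum_{l=1}^K\ip{g,\rho_{lj}+rD_{lj}},
\]
with equality at $r=0$. Comparing second-order terms, we find
\begin{equation}\label{eq:H}
y^\top Hy+Q\geq\frac2n\sum_jy_j\sum_c\ip{g,D_{cj}}.
\end{equation}
For $j\in J$, we have $\sum_c\ip{g,D_{cj}}=t_jd_j-\omega_j$, where
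$d_j:=\ip{g,\hat f_{aj}}-\ip{g,\hat f_{bj}}$ satisfies $|d_j|\geq2\Delta$, and
$\omega_j:=\sum_c\ip{g,E_{cj}}$. Since $|g|\leq1$ and $\sum_c\theta_{cj}\leq1$, the
Cauchy--Schwarz inequality gives
$\omega_j^2\leq\sum_c\theta_{cj}\Var_{\hat f_{cj}}(\psi_c)$. Thus
$\|\omega\|^2\leq\widetilde Q(t)/(4n)$ by \eqref{eq:energy} and $R\geq2$.

Let $t\in\mathcal{V}'$ be a unit vector and put
$\tilde t_j:=\operatorname{sign}(d_j)\,t_j$. Taking $y=\sigma\tilde t/n$ with
$\sigma>0$ in \eqref{eq:H}, we obtain
\[
\sigma^2\,\tilde t^{\,\top}H\tilde t+\widetilde Q(t)
\geq4\sigma\Delta-\sigma\sqrt{\widetilde Q(t)/n}
\geq4\sigma\Delta-\widetilde Q(t)-\frac{\sigma^2}{4n}.
\]
Choose $\sigma=4\Gamma/\Delta$. Since $\widetilde Q(t)\leq4\Gamma$ and
$n\geq2k\geq\Gamma/\Delta^2$, it follows that
\[
\tilde t^{\,\top}H\tilde t\geq\frac{\Delta^2}{2\Gamma}-\frac1{4n}
\geq\frac{\Delta^2}{4\Gamma}.
\]
The map $t\mapsto\tilde t$ is a linear isometry, so the min-max principle completes
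the proof.
\end{proof}

\begin{theorem}[\textbf{Tail bound for split targets}]\label{thm:split}
Let $\lambda_1>0$ and $\lambda_2\geq0$. Suppose that the targets are independent and
$\phi$-spread along $e$, and set
\[
\Lambda_{ab}:=\frac{128\,\phi}{\Delta^2}\Big(1+\frac2{\lambda_1}\Big)^2
\Big(1+\frac{\lambda_2}m\Big)\Big(\frac1{\hat\pi_a}+\frac1{\hat\pi_b}\Big).
\]
Then $\Prob(S_{ab}\geq2k)\leq\Lambda_{ab}^k/k!$ for every integer $k\geq1$, and
$\E S_{ab}\leq7\Lambda_{ab}$.
\end{theorem}

\begin{proof}
Let $V$ be a convex function on $\R^k$ whose subgradients lie in $[-1/n,1/n]^k$. Then
\begin{equation}\label{eq:MA}
\int_{\R^k}\det\nabla^2V\leq(2/n)^k .
\end{equation}
For smooth $V$, this follows by a change of variables, since $\nabla V$ is injective
on the set where $\nabla^2V$ is nonsingular. In general, the Hessians of the
mollifications of $V$ converge to $\nabla^2V$ almost everywhere, and Fatou's lemma
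applies.

Given all the $q_j^\perp$, the variables $\xi_j$ are independent, with densities
bounded by $\Phi_j(q_j^\perp)$. Thus the Hessian $H\succeq0$ of $U$ at $\xi$ exists
almost surely. Let $T$ be a set of $k$ targets and $H_T$ the corresponding principal
submatrix. Condition also on $(\xi_j)_{j\notin T}$ and apply \eqref{eq:MA} to the
restriction of $U$. This bounds the conditional expectation of $\det H_T$ by
$(2/n)^k\prod_{j\in T}\Phi_j(q_j^\perp)$. By independence,
\[
\E\sum_{|T|=k}\det H_T\leq\binom nk\Big(\frac{2\phi}n\Big)^k\leq\frac{(2\phi)^k}{k!}.
\]
The sum on the left is the $k$th elementary symmetric function of the eigenvalues of
$H$. If $S_{ab}\geq2k\geq\Gamma/\Delta^2$, it is at least $(\Delta^2/(4\Gamma))^k$ by
Proposition \ref{prop:curv}. Since $\Lambda_{ab}=8\phi\Gamma/\Delta^2$, Markov's
inequality proves the tail bound for $2k\geq\Gamma/\Delta^2$. For smaller $k$ we have
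$k\leq\Lambda_{ab}$, and the bound is trivial. Finally, $k!\geq(k/\mathrm{e})^k$
gives
\[
\E S_{ab}\leq1+2\sum_{k\geq1}\Prob(S_{ab}\geq2k)
\leq1+6\Lambda_{ab}+2\sum_{k\geq1}(\mathrm{e}/3)^k\leq7\Lambda_{ab}.\qedhere
\]
\end{proof}

To count all split targets, we make the following assumption.

\begin{assumption}\label{as:sep}
There are $\Delta\in(0,1]$, $\phi\geq1$ and unit vectors $e_{ab}$,
$1\leq a<b\leq K$, such that the following conditions hold.
\begin{itemize}
\item[\rm(i)] $e_{ab}^\top(p-p')\geq\Delta$ for all points $p$ of class $a$ and $p'$
of class $b$.
\item[\rm(ii)] The targets are independent and $\phi$-spread along every $e_{ab}$.
\end{itemize}
\end{assumption}

\begin{corollary}[\textbf{Boundedly many split targets}]\label{cor:split}
Under Assumption \ref{as:sep}, the largest number $S$ of split targets in an optimal
solution of \eqref{eq:P} satisfies
\[
\E S\leq\frac{896\,(K-1)\,\phi}{\Delta^2}\Big(\sum_{a=1}^K\frac1{\hat\pi_a}\Big)
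\Big(1+\frac2{\lambda_1}\Big)^2\Big(1+\frac{\lambda_2}m\Big),
\]
and $\Prob\big(S\geq K(K-1)k\big)\leq\sum_{a<b}\Lambda_{ab}^k/k!$ for every integer
$k\geq1$.
\end{corollary}

\begin{proof}
A target served by classes $a<b$ satisfies \eqref{eq:split} with $e=e_{ab}$. Hence
$S\leq\sum_{a<b}S_{ab}$.
\end{proof}

\begin{remark}[\textbf{Comments on the separation}]
Some condition must distinguish the classes. If there are two classes and they consist
of the same points, then averaging an optimal plan with its image under the exchange
of the classes gives an optimal plan that splits every target. For overlapping
classes, Theorem \ref{thm:split} still bounds the number of targets at which the two
barycenters differ by $\Delta$ along $e$.
\end{remark}

\section{Dimension-free convergence of the optimal plan}\label{sec:rate}

We now let the labeled sources be i.i.d. Class $a$ has probability $\pi_a>0$ and
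conditional law $\mu_a$ on $\Ball$. The targets are i.i.d.\ with law $\nu$ and
independent of the sources. Assumption \ref{as:sep}(i) is imposed on the supports of
the $\mu_a$. The population version of \eqref{eq:P} with $\lambda_2=0$ is
\begin{equation}\label{eq:pop}
\begin{aligned}
\min_{\rho\geq0}\quad&\int\sum_a\Big(-\ip{2p^\top q,\rho_a(\cdot,q)}
+\lambda_1\|\rho_a(\cdot,q)\|\Big)\,\nu(dq)\\
\mathrm{s.t.}\quad&\int\rho_a(p,q)\,\nu(dq)=\pi_a\quad\mu_a\text{-a.e.},\qquad
\sum_a\ip{\rho_a(\cdot,q),1}=1\quad\nu\text{-a.e.},
\end{aligned}
\end{equation}
with inner products and norms in $L^2(\mu_a)$. Given $1$-Lipschitz potentials $u_a$
on $\Ball$, put
\begin{equation}\label{eq:scores}
w_a(p,q):=u_a(p)+2p^\top q,\qquad s_a(q):=s_{\mu_a}(w_a(\cdot,q)),\qquad
f_a(\cdot,q):=f_{\mu_a}(w_a(\cdot,q)).
\end{equation}
Write a feasible plan of finite cost as $\rho_a(\cdot,q)=\theta_a(q)g_a(\cdot,q)$
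with densities $g_a(\cdot,q)$. By the constraints and Lemma \ref{lem:one}(ii), its
cost equals
\begin{equation}\label{eq:verify}
\sum_a\pi_a\ip{u_a,1}-\int\sum_a\theta_a\big(\ip{g_a,w_a}-\lambda_1\|g_a\|\big)d\nu
\;\geq\;\sum_a\pi_a\ip{u_a,1}-\int\max_as_a\,d\nu .
\end{equation}
Equality holds if and only if, for almost every $q$, each class with $\theta_a(q)>0$
has maximal score and $g_a(\cdot,q)=f_a(\cdot,q)$. Let $\ell(q)$ be the first class
of maximal score, and let the \textit{margin} $M(q)$ be the difference between the
two largest scores.

\begin{proposition}[\textbf{The population plan}]\label{prop:pop}
Under Assumption \ref{as:sep}, there are $1$-Lipschitz potentials $u_a$ such that
\[
\rho^\star_a(p,q):=1_{\{\ell(q)=a\}}f_a(p,q)
\]
is the unique solution of \eqref{eq:pop}, up to null sets. It satisfies the first
constraint at every $p\in\supp\mu_a$, and
\begin{equation}\label{eq:margin}
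\nu(M\leq t)\leq K^2\phi\,t/\Delta\qquad\text{for all }t\geq0.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The faster of our two rates uses the following assumption.

\begin{assumption}\label{as:poin}
There is $C_P<\infty$ such that $\Var_{\mu_a}(g)\leq C_P\int|\nabla g|^2d\mu_a$ for
every class $a$ and every Lipschitz function $g$ on $\supp\mu_a$. Here $|\nabla g|$
is the local Lipschitz constant
$\limsup_{p'\to p}|g(p')-g(p)|/\|p'-p\|$, taken to be zero at isolated points.
\end{assumption}

For example, the uniform law on a convex body in $\Ball$ satisfies this with
$C_P\leq1$ in every dimension \cite{pw}. Note that $\nu$ is not required to have
connected support or a density bounded from below.

\begin{theorem}[\textbf{Dimension-free rates}]\label{thm:rate}
Suppose that Assumption \ref{as:sep} holds, $\lambda_1>0$ and $0\leq\lambda_2\leq m$.
Let $X$ be any measurably chosen optimal solution of \eqref{eq:P}, with empty classes
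omitted. Put $X^\star_{ij}:=\rho_a^\star(p_i,q_j)/(nm_a)$ for $i\in I_a$, and
$N:=\min\{m,n\}$. Then
\[
\E\sum_{i,j}|X_{ij}-X^\star_{ij}|\leq CN^{-1/4},
\]
where $C$ is bounded by a universal polynomial in $\lambda_1$, $1/\lambda_1$, $\phi$,
$1/\Delta$ and $1/\min_a\pi_a$. If Assumption \ref{as:poin} also holds, then
\[
\E\sum_{i,j}|X_{ij}-X^\star_{ij}|\leq C'N^{-1/2},
\]
where $C'$ is bounded by a universal polynomial in the same quantities and $C_P$.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{remark}[\textbf{Comments on the labels}]
The mass that reaches the targets from classes other than their population labels is
$\frac1n\sum_j(1-\theta_{\ell(q_j)j})$. It is at most
$\sum_{i,j}|X_{ij}-X_{ij}^\star|$, so it obeys the same rates. It is also at least
$|\hat\pi_1-\frac1n\#\{j:\ell(q_j)=1\}|$. This is the difference of two independent
binomial frequencies with mean $\pi_1\in(0,1)$, and its expectation has order
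$N^{-1/2}$. Hence the second rate cannot be improved.
\end{remark}

\section{Lower-bound examples}\label{sec:ex}

All three examples have two classes, denoted by $+$ and $-$. They satisfy Assumption
\ref{as:sep} with $\Delta\geq1/2$ and $\phi\leq16$, and the class proportions are at
least $1/4$.

\subsection{The dependence on $\lambda_1$}

Let $\lambda_1\leq1/17$, $\lambda_2=0$ and $L:=\lfloor(17\lambda_1)^{-2}\rfloor$.
Take orthonormal vectors $e_0,\dots,e_L$. Class $\pm$ consists of equally many copies
of each point $(e_l\pm e_0)/4$, $1\leq l\leq L$. For each $k=1,\dots,L$, take a block
of $n_0$ targets $e_k/4+\xi e_0$, where $n_0$ is odd and the $\xi$ are independent
and uniform on $[0,1/8]$. Let $t_k$ be the median of $\xi$ in block $k$.

Give the $l$th point of class $\pm$ the potential $\mp t_l/2$. For a target in block
$k$, the function in \eqref{eq:scores} is
$w_\pm(l)=\frac18 1_{\{l=k\}}\pm(\xi-t_l)/2$. Its value at $k$ exceeds the others by
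at least $1/16>\lambda_1\sqrt L$. Hence both profiles equal $L\,1_{\{l=k\}}$, and the
scores are $\frac18\pm(\xi-t_k)/2-\lambda_1\sqrt L$. Serve the targets above $t_k$
from class $+$, those below $t_k$ from class $-$, and the median target equally from
both. Almost surely, this is the only feasible plan that attains equality in
\eqref{eq:verify} for the empirical measures. Therefore
\[
S=\lfloor(17\lambda_1)^{-2}\rfloor\quad\text{almost surely},
\]
for arbitrarily large $m$ and $n$. A bound that does not involve the dimension must
thus contain the factor $\lambda_1^{-2}$.

\subsection{The dependence on $\lambda_2$}

Let $d=1$, and put $m/2$ sources of class $\pm$ at $\pm1/2$. Let the targets be
uniform on $[-1/2,1/2]$, with $n$ odd and $0<\lambda_2\leq mn$. By uniqueness and
symmetry, all profiles are constant. On such plans the group penalty is constant too.
With $\varepsilon:=2\lambda_2/(mn)$, minimizing \eqref{eq:obj} shows that
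$\theta_{+j}$ is the projection of $\frac12+(q_j-t)/\varepsilon$ onto $[0,1]$, for
some $t$. So target $j$ is split exactly when $|q_j-t|<\varepsilon/2$.

The median target is split, since $\sum_j\theta_{+j}=n/2$. Hence, on at least one
side of it, all targets within distance $\varepsilon/2$ are split. Let
$k:=\lfloor\lambda_2/(4m)\rfloor$. On each side, the distance from the median to its
$k$th neighbor has mean $k/(n+1)\leq\varepsilon/8$. By Markov's inequality, both
distances are below $\varepsilon/2$ with probability at least $1/2$. Thus, for every
$\lambda_1$,
\[
\Prob\big(S>\lambda_2/(4m)\big)\geq1/2 .
\]

\subsection{The unregularized problem}

Let $L:=\lfloor\exp((d-1)/16)\rfloor$. There are unit vectors $y_1,\dots,y_L$ in
$e_0^\perp\subset\R^d$ with pairwise inner products at most $1/2$. Indeed, by
Hoeffding's inequality, normalized random sign vectors have this property with
positive probability. Let $\nu$ be the law of $y_k/4+\xi e_0$, where $k$ is uniform
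on $\{1,\dots,L\}$ and $\xi$ is independent and uniform on $[0,1/16]$. Given
$\sigma\in\{1/4,3/4\}^L$, a source chooses $k$ uniformly, has label $+$ with
probability $\sigma_k$, and is located at $(y_k\pm e_0)/4$ according to its label.

Choose $t_k$ with $\Prob(\xi>t_k)=\sigma_k$, and use the potentials $\mp t_l/2$
again. For a target in block $k$, the maximum of $w_\pm(l)$ over the two classes is
at least $1/8$ if $l=k$, and at most $3/32$ otherwise. By linear programming duality,
the population plan for $\lambda_1=\lambda_2=0$ gives this target the label
$\operatorname{sign}(\xi-t_k)$.

Now draw $\sigma$ uniformly and suppose that $m\leq L/2$. With probability at least
$1/4$, a new target lies in a block containing no source sample and has $\xi$ in the
middle half of its range. Its label is then a fair coin given the data. Consequently,
every estimator of the unregularized labeling, even one that knows $\nu$, has expected
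error at least $1/8$ for some $\sigma$. So the first bound in Theorem \ref{thm:rate}
has no analogue for unregularized OT.

\section{Conclusions}\label{sec:conc}

For bounded data with separated source classes and independent spread targets, we
have shown that problem \eqref{eq:P} splits boundedly many targets on average when
$\lambda_1$ is fixed and $\lambda_2=O(m)$. In particular, only $n+O(1)$ of its $Kn$
groups are nonzero on average. For i.i.d.\ samples and $\lambda_2\leq m$, its plan
and its labels converge at dimension-free rates.

Several questions remain. First, the limit in Theorem \ref{thm:rate} is the
regularized labeling $\ell$. Its agreement with the true target labels depends on the
domain shift, which we have not modeled. Second, we do not know whether the exponent
$1/4$ is sharp without Assumption \ref{as:poin}. Third, our bounds are uninformative
when $m=n$ and $\lambda_1$ has order $m^{-1/2}$, which corresponds to a fixed penalty
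with unit group weights. A better dependence on $\lambda_1$ may hold in fixed
dimension. Finally, unbounded data, such as the Gaussian mixtures used in
\cite{ylct}, are not covered.

\appendix
\section{Missing proofs in Section \ref{sec:rate}}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
We first prove \eqref{eq:margin} for arbitrary potentials. Scores are monotone and
commute with constants. By Assumption \ref{as:sep}(i), the difference $s_a-s_b$
therefore increases at rate at least $2\Delta$ along $e_{ab}$. So
$\{|s_a-s_b|\leq t\}$ meets each line in that direction in a set of length at most
$t/\Delta$, and its $\nu$-measure is at most $\phi t/\Delta$. Summing over the pairs
gives \eqref{eq:margin}.

Next, take a realization of the samples, with $m=n\to\infty$, along which
$\hat\pi_a\to\pi_a$ and the empirical measures converge weakly to $\mu_a$ and $\nu$.
Solve \eqref{eq:P} with $\lambda_2=0$, and extend each $\hat u_a$ to a $1$-Lipschitz
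function on $\Ball$. By Lemmas \ref{lem:kkt}(iii) and \ref{lem:one}(ii), a class $a$
with $\theta_{aj}>0$ has maximal empirical score at $q_j$, and
$\hat f_{aj}=f_{\hat\mu_a}(\hat w_{aj})$. Every class serves some target. By Lemma
\ref{lem:one}(i), its score always lies within $1$ of $\hat u_a(0)-\lambda_1$. Hence
$|\hat u_a(0)-\hat u_b(0)|\leq2$. After subtracting a common constant and passing to
a subsequence, we may assume that $\hat u_a\to u_a$ uniformly.

By Lemma \ref{lem:one}(i) and (iv), the empirical scores and profiles converge
uniformly to the continuous functions $s_a$ and $f_a$ in \eqref{eq:scores}. For each
$t>0$, every target with $M(q_j)>t$ is thus eventually served by class $\ell(q_j)$
alone. By \eqref{eq:margin} and weak convergence, the fraction of targets not served
in this way tends to zero. Moreover, $\rho_a^\star(p,\cdot)$ is bounded and
$\nu$-almost everywhere continuous. Given $p\in\supp\mu_a$, choose sources of class
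$a$ converging to $p$ and pass to the limit in \eqref{eq:con}. This gives
$\int\rho_a^\star(p,q)\,\nu(dq)=\pi_a$. So $\rho^\star$ is feasible and attains
equality in \eqref{eq:verify}. Since $M>0$ almost everywhere, it is the only such
plan.
\end{proof}

For $p\in\supp\mu_a$, define $G_p:=1_{\{\ell=a\}}(f_a(p,\cdot)-1)\in L^2(\nu)$, and
let $\Sigma_a:=\int G_p\otimes G_p\,\mu_a(dp)$.

\begin{lemma}\label{lem:gap}
Under Assumptions \ref{as:sep} and \ref{as:poin}, we have
$\|\Sigma_a\|_{\rm op}\leq\pi_a(1-\gamma)$, where $\gamma:=(2B+32B^3C_P)^{-1}$.
\end{lemma}

\begin{proof}
Write $f:=f_a$, and let $\nu_a$ be $\nu$ conditioned on $\{\ell=a\}$, a set of
measure $\pi_a$. Then $\int f(p,q)\,\nu_a(dq)=1$ on $\supp\mu_a$. By Lemma
\ref{lem:one}(i), $f(\cdot,q)$ is bounded by $B$ and is $B$-Lipschitz. For
$\psi\in L^2(\mu_a)$, put $\bar\psi(q):=\ip{f(\cdot,q),\psi}$ and
\[
\chi(p)^2:=\int f(p,q)\big(\bar\psi(q)-\psi(p)\big)^2\nu_a(dq),\qquad
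g(p):=\frac{\int f(p,q)^2\,\bar\psi(q)\,\nu_a(dq)}{\int f(p,q)^2\,\nu_a(dq)} .
\]
Expanding the square gives $\|\chi\|^2=\Var_{\mu_a}(\psi)-\Var_{\nu_a}(\bar\psi)$.
The denominator of $g$ is at least $1$ on $\supp\mu_a$. So $g$ is Lipschitz there,
and Jensen's inequality gives $|g-\psi|\leq\sqrt B\chi$. From the identity
\[
g(p')-g(p)=\frac{\int\big(f(p',q)^2-f(p,q)^2\big)\big(\bar\psi(q)-g(p)\big)\nu_a(dq)}
{\int f(p',q)^2\,\nu_a(dq)}
\]
we get
\[
|\nabla g|(p)\leq2B\int f(p,q)\,|\bar\psi(q)-g(p)|\,\nu_a(dq)
\leq2B(1+\sqrt B)\chi(p)\leq4B^{3/2}\chi(p).
\]
Hence $\Var_{\mu_a}(\psi)\leq2\|\psi-g\|^2+2\Var_{\mu_a}(g)\leq\|\chi\|^2/\gamma$.
The operator $\mathcal{A}\psi:=\int\psi(p)G_p\,\mu_a(dp)$ therefore satisfies
$\|\mathcal{A}\psi\|^2=\pi_a\Var_{\nu_a}(\bar\psi)\leq\pi_a(1-\gamma)\|\psi\|^2$. It
remains to note that $\Sigma_a=\mathcal{A}\mathcal{A}^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
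Let $\delta:=N^{-1/2}$. Below, $C$ and $1/c$ denote positive quantities with the
polynomial dependence stated in the theorem; note that $K\leq1/\min_a\pi_a$. By
Chebyshev's inequality, the event that $\hat\pi_a<\pi_a/2$ for some $a$ has
probability at most $C\delta^2$. The error never exceeds $1+B$. We may therefore
restrict all expectations to the complementary event, which depends only on the
source labels. On it, $1/m_a\leq C\delta^2$, and $\varepsilon_a\leq C\delta^2$
because $\lambda_2\leq m$. Norms and inner products of functions of $p$ now refer to
the measures $\hat\mu_a$.

\textbf{Step 1. Sampling errors.} Let $u_a$ be the potentials from Proposition
\ref{prop:pop}, and write $\ell_j:=\ell(q_j)$. Combine these potentials with the
empirical source measures:
\[
\tilde s_{aj}:=s_{\hat\mu_a}(w_a(\cdot,q_j)),\qquad
\tilde f_{aj}:=f_{\hat\mu_a}(w_a(\cdot,q_j)),
\]
and put
\[
\zeta_j:=\sum_a\Big(|\tilde s_{aj}-s_a(q_j)|
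+\sup_{\Ball}|\tilde f_{aj}-f_a(\cdot,q_j)|\Big).
\]
On the line, $W_1$ is the $L^1$ distance between distribution functions. Given $q_j$
and the source labels, the two distribution functions of $w_a(\cdot,q_j)$ differ only
on an interval of length $2$. At each point, their difference has fourth moment at
most $m_a^{-2}$. Minkowski's inequality and Lemma \ref{lem:one}(iv) yield
\begin{equation}\label{eq:zeta}
\E[\zeta_j^4\mid q_j]\leq C\delta^4 .
\end{equation}
Next define $\hat\Sigma_a:=\int G_p\otimes G_p\,\hat\mu_a(dp)$ and
\[
r_a:=\hat\pi_a-\frac1n\sum_{j:\ell_j=a}\tilde f_{aj},\qquad
\tilde k_a:=\frac1n\sum_{j:\ell_j=a}\tilde f_{aj}\otimes\tilde f_{aj},\qquad
k_a:=\int_{\{\ell=a\}}f_a(\cdot,q)\otimes f_a(\cdot,q)\,\nu(dq).
\]
We claim that
\begin{equation}\label{eq:eta}
\eta:=\sum_a\Big(|\hat\pi_a-\pi_a|+\|r_a\|
+\|\tilde k_a-k_a\|_{L^2(\hat\mu_a\otimes\hat\mu_a)}
+\|\hat\Sigma_a-\Sigma_a\|_{\rm HS}\Big)
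\quad\text{satisfies}\quad\E\eta^2\leq C\delta^2 .
\end{equation}
Indeed, replacing $\tilde f_{aj}$ by $f_a(\cdot,q_j)$ changes $r_a$ and $\tilde k_a$
uniformly by at most $\frac{2B}n\sum_j\zeta_j$. After this replacement and given the
sources, the two sums are pointwise averages of $n$ independent variables bounded by
$B^2$, with means $\pi_a$ and $k_a$. Similarly, given the labels, $\hat\Sigma_a$ is
an average of $m_a$ independent operators with mean $\Sigma_a$ and Hilbert--Schmidt
norm at most $B^2$. Computing variances proves \eqref{eq:eta}.

\textbf{Step 2. An inequality for each target.} Let $\psi_a:=\hat u_a-u_a$ on $I_a$.
By Lemma \ref{lem:kkt}(i), $\osc\psi_a\leq2$. Suppose that $\theta_{bj}>0$, and put
$a:=\ell_j$ and $V_j:=\Var_{\tilde f_{aj}}(\psi_a)$. In Lemma \ref{lem:kkt}(iii),
bound the left-hand side by Lemma \ref{lem:one}(ii) and the right-hand side by Lemma
\ref{lem:one}(iii). This gives
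\begin{equation}\label{eq:key}
A_{bj}(\psi):=\ip{\hat f_{bj},\psi_b}-\ip{\tilde f_{aj},\psi_a}
\geq\tilde s_{aj}-\tilde s_{bj}+c\|\hat f_{bj}-\tilde f_{bj}\|_1^2+cV_j-C\delta^2 .
\end{equation}

\textbf{Step 3. Removing the class constants.} The means of the $\psi_a$ need not be
close to one another, for example when $\nu$ has disconnected support. We eliminate
them by a flow decomposition. Regard $F_{ab}:=\frac1n\sum_{j:\ell_j=a}\theta_{bj}$ as
a flow on the $K$ classes. Its net inflow at $b$ is $\ip{r_b,1}$. Decomposing it into
cycles and simple paths gives a circulation $0\leq F'\leq F$ with $F'_{aa}=F_{aa}$
and $\sum_{a,b}(F_{ab}-F'_{ab})\leq K\eta$. Set
\[
\theta'_{bj}:=\theta_{bj}F'_{\ell_jb}/F_{\ell_jb}\quad(\text{with }0/0:=0),\qquad
\psi_a^0:=\psi_a-\ip{\psi_a,1},\qquad x:=\max_a\|\psi_a^0\|\leq2 .
\]
Since $F'$ is a circulation, the sum $\sum_{j,b}\theta'_{bj}A_{bj}(\psi)$ is
unchanged when $\psi$ is replaced by $\psi^0$. Also
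$|A_{bj}(\psi^0)|\leq2\sqrt Bx$. By \eqref{eq:con},
\[
\frac1n\sum_{j,b}\theta'_{bj}A_{bj}(\psi)
\leq\frac1n\sum_{j,b}\theta_{bj}A_{bj}(\psi^0)+C\eta x
=\sum_b\ip{r_b,\psi_b^0}+C\eta x\leq C\eta x .
\]
Define $\alpha_j:=\sum_{b\neq\ell_j}\theta'_{bj}\in[0,1]$ and
\[
T_1:=\frac1n\sum_j\alpha_j\big(M(q_j)-\zeta_j\big),\qquad
T_2:=\frac1n\sum_{j,b}\theta'_{bj}\|\hat f_{bj}-\tilde f_{bj}\|_1^2,\qquad
T_3:=\frac1n\sum_jV_j .
\]
For $b\neq\ell_j$ we have $\tilde s_{\ell_jj}-\tilde s_{bj}\geq M(q_j)-\zeta_j$.
Moreover, $V_j\leq Bx^2\leq2Bx$, so restoring the discarded weights
$\theta-\theta'$ in the variance term costs at most $C\eta x$. Summing
\eqref{eq:key} with weights $\theta'_{bj}/n$, we conclude that
\begin{equation}\label{eq:sum}
T_1+cT_2+cT_3\leq C\eta x+C\delta^2 .
\end{equation}

\textbf{Step 4. The two rates.} Since $T_3\geq0$ and $x\leq2$, \eqref{eq:eta} and
\eqref{eq:sum} give $\E(T_1+cT_2)\leq C\delta$. Now suppose that Assumption
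\ref{as:poin} holds, and choose $a$ with $\|\psi_a^0\|=x$. Keeping only the targets
with $\ell_j=a$, we get
\[
T_3\geq\ip{\hat\pi_a-r_a,(\psi_a^0)^2}-\ip{\tilde k_a,\psi_a^0\otimes\psi_a^0}.
\]
Because $\psi_a^0$ has mean zero,
\[
\ip{k_a,\psi_a^0\otimes\psi_a^0}
=\Big\|\int\psi_a^0(p)G_p\,\hat\mu_a(dp)\Big\|_{L^2(\nu)}^2
\leq\|\hat\Sigma_a\|_{\rm op}\,x^2 .
\]
Lemma \ref{lem:gap} and $|\psi_a^0|\leq2$ now give $T_3\geq\pi_a\gamma x^2-2\eta x$.
Inserting this in \eqref{eq:sum} and maximizing over $x$ yields
$T_1+cT_2\leq C(\eta^2+\delta^2)$. In summary,
\begin{equation}\label{eq:tau}
\E(T_1+cT_2)\leq C\tau^2,
\end{equation}
where $\tau:=\delta^{1/2}$ in general and $\tau:=\delta$ under Assumption
\ref{as:poin}.

\textbf{Step 5. From the margin to the plan.} Let
$\bar\alpha:=\frac1n\sum_j\alpha_j$ and $Y_j:=\tau+\zeta_j$. Then
\[
\tau\bar\alpha\leq T_1+\frac1n\sum_j\big(Y_j-M(q_j)\big)_+ .
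\]
We have $(Y-M)_+\leq\min\{Y,Y^3/M^2\}$ and $\tau\geq\delta$. By \eqref{eq:zeta} and
\eqref{eq:margin},
\[
\E\big(Y_j-M(q_j)\big)_+\leq C\tau\int\min\{1,\tau^2/M^2\}\,d\nu
=C\tau\int_0^1\nu\big(M<\tau/\sqrt y\big)\,dy\leq C\tau^2 .
\]
Together with \eqref{eq:tau}, this gives $\E\bar\alpha\leq C\tau$ and
$\E T_2\leq C\tau^2$. Finally, since $\theta'_{\ell_jj}=\theta_{\ell_jj}$,
\begin{align*}
\sum_{i,j}|X_{ij}-X^\star_{ij}|
&\leq\frac1n\sum_j\Big(2(1-\theta_{\ell_jj})
+\theta_{\ell_jj}\|\hat f_{\ell_jj}-\tilde f_{\ell_jj}\|_1+\zeta_j\Big)\\
&\leq2\bar\alpha+2K\eta+\sqrt{T_2}+\frac1n\sum_j\zeta_j .
\end{align*}
The right-hand side has expectation at most $C\tau$, which proves both claims.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bv} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in
discrete optimization. \emph{SIAM J. Comput.}, 35:855--881, 2006.

\bibitem{bsr} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal
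transport. In \emph{AISTATS}, 2018.

\bibitem{cft} N.~Courty, R.~Flamary, and D.~Tuia. Domain adaptation with regularized
optimal transport. In \emph{ECML PKDD}, 2014.

\bibitem{cftr} N.~Courty, R.~Flamary, D.~Tuia, and A.~Rakotomamonjy. Optimal
transport for domain adaptation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.},
39:1853--1865, 2017.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties
of Functions}. CRC Press, 1992.

\bibitem{gdn} A.~Gonz\'alez-Sanz, E.~del Barrio, and M.~Nutz. Sample complexity of
quadratically regularized optimal transport. Preprint, 2025.

\bibitem{gen} A.~Gonz\'alez-Sanz, S.~Eckstein, and M.~Nutz. Sparse regularized
optimal transport without curse of dimensionality. Preprint, 2025.

\bibitem{gn} A.~Gonz\'alez-Sanz and M.~Nutz. Geometry and convergence of
quadratically regularized optimal transport I. arXiv:2609.20400, 2026.

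\bibitem{ida} Y.~Ida, S.~Kanai, K.~Adachi, A.~Kumagai, and Y.~Fujiwara. Fast
regularized discrete optimal transport with group-sparse regularizers.
arXiv:2303.07597, 2023.

\bibitem{lwj} J.~Lindb\"ack, Z.~Wang, and M.~Johansson. Bringing regularized optimal
transport to lightspeed: a splitting method adapted for GPUs. arXiv:2305.18483, 2023.

\bibitem{mt} E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis.
\emph{Ann. Statist.}, 27:1808--1829, 1999.

\bibitem{pw} L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for
convex domains. \emph{Arch. Rational Mech. Anal.}, 5:286--292, 1960.

\bibitem{rpcdk} A.~Rahbar, A.~Panahi, M.~Haghir Chehreghani, D.~Dubhashi, and
H.~Krim. Recovery bounds on class-based optimal transport: a sum-of-norms
regularization framework. arXiv:1903.03850.

\bibitem{rhs} I.~Redko, A.~Habrard, and M.~Sebban. Theoretical analysis of domain
adaptation with optimal transport. arXiv:1610.04420, 2016.

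\bibitem{rs} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic
optimal transport. \emph{Ann. Statist.}, 53, 2025.

\bibitem{rbd} L.~Rosasco, M.~Belkin, and E.~De Vito. On learning with integral
operators. \emph{J. Mach. Learn. Res.}, 11:905--934, 2010.

\bibitem{ylct} L.~Yang, L.~Liang, H.~T.~M. Chu, and K.-C. Toh. A corrected inexact
proximal augmented Lagrangian method with a relative error criterion for a class of
group-quadratic regularized optimal transport problems. arXiv:2311.01976, 2023.

\bibitem{yl} M.~Yuan and Y.~Lin. Model selection and estimation in regression with
grouped variables. \emph{J. R. Stat. Soc. Ser. B}, 68:49--67, 2006.

\end{thebibliography}
\end{document}
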